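\documentclass[10pt,a4paper,reqno]{amsart}
\usepackage{amsthm,amssymb,mathtools,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\setlist[enumerate]{label=\roman*)}
\numberwithin{equation}{section}
\newcommand{\D}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\I}{\mathrm{i}}
\newcommand{\MR}{\mathbb{R}}
\newcommand{\MT}{\mathbb{T}}
\newcommand{\MZ}{\mathbb{Z}}
\newcommand{\ME}{\mathbb{E}}
\newcommand{\MP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title[Existence of CARMA Processes in $C(\MT^d)$]{Existence of Subordinator-Driven CARMA Processes in $C(\MT^d)$: An Exact Criterion for L\'evy Generators}
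\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how far the existence theory of Benth, Karbach and Khedher for cone-valued CARMA processes reaches for non-negative continuous fields. Let $A$ generate a convolution semigroup of probability measures acting on $C(\MT^d)$. We show that $\mathrm dX_t=AX_t\D t+\mathrm dL_t$ has a weak solution in $C(\MT^d)$ for every regular subordinator $L$ in that space if and only if $A$ is bounded or its eigenvalue counting function satisfies an explicit summability condition. The Laplacian qualifies exactly when $d\le 2$. On $\MT^d$ with $d\ge3$, and in $C_0(\MR^d)$ for every $d$, only the bounded generators of this class qualify. In particular, the general existence proposition of that paper fails, even for the heat semigroup. The criterion carries over to CARMA state equations of any order with leading coefficient $A$ and bounded remaining coefficients.

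\smallskip
\noindent\textbf{Keywords:} CARMA, L\'evy subordinator, Stochastic convolution, Heat semigroup, Critical dimension.
\end{abstract}

\maketitle

\section{Introduction}

In this paper, we classify the translation-invariant Markovian dynamics that turn every non-negative continuous L\'evy input into a continuous field. The question comes from the work of Benth, Karbach and Khedher~\cite{BKK}. They construct continuous-time autoregressive moving-average (CARMA) processes in a cone $K$ of a separable Banach space $B$, using positivity in place of geometric assumptions on $B$. Their Proposition~2.1 asserts that the state equation has a weak solution whenever $K^*$ generates $B^*$, the semigroup and the input operator are positive, and the noise is a regular subordinator (Definition~\ref{def:sub} below).

In their main example $B=L^1$, such a subordinator has finite variation and existence is not in doubt. For continuous fields, we show that the assertion holds for the heat equation on the two-dimensional torus and fails on the three-dimensional torus. Both facts follow from one necessary and sufficient condition.

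\subsection{State Equations with L\'evy Generators}
Let $G$ be $\MT^d=\MR^d/\MZ^d$ or $\MR^d$, let $B=C_0(G)$ with the supremum norm, and let $K$ be the cone of non-negative functions. Let $(\mu_t)_{t\ge0}$ be the marginal laws of a L\'evy process in $G$. We call the generator $A$ of the semigroup
\[
S_tf(x)=\int_G f(x+y)\,\mu_t(\mathrm dy),\qquad f\in B,
\]
a \emph{L\'evy generator}. We say that $A$ is \emph{universally solvable} if
\begin{equation}\label{eq:OU}
\mathrm dX_t=AX_t\D t+\mathrm dL_t,\qquad X_0=0,
\end{equation}
has a $B$-valued weak solution for every regular subordinator $L$. All hypotheses of \cite[Proposition~2.1]{BKK} hold here, so that proposition would make every L\'evy generator universally solvable.

On the torus, define the decay rates $\sigma(\xi)\ge0$ by $|\widehat\mu_t(\xi)|=\e^{-t\sigma(\xi)}$ for $\xi\in\MZ^d$. The numbers $-\sigma(\xi)$ are the real parts of the eigenvalues of $A$. Put
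\begin{align*}
N(\lambda)&=\#\{\xi\in\MZ^d:\sigma(\xi)\le\lambda\}\in[1,\infty],\\
\phi(a)&=\min\big\{a/2,\ \log^+\big(\e^{-a}N(\e^a)\big)\big\},\qquad a\ge1.
\end{align*}
Thus $\phi$ measures the excess of $N$ over linear growth. A \emph{chain} is a finite or infinite sequence $(a_k)$ in $[1,\infty)$ with $a_k\le\phi(a_{k+1})$. Its \emph{weight} is $\sum_k\phi(a_k)/a_k$. The relevant condition is
\begin{equation}\label{eq:C}
\text{every infinite chain has finite weight.}\tag{C}
\end{equation}
It holds if $N(\lambda)=O(\lambda)$, since there are then no infinite chains. It fails if, for some $\varepsilon>0$, we have $N(\lambda)\ge\lambda^{1+\varepsilon}$ along a sequence $\lambda\to\infty$.

\begin{theorem}\label{thm:main}
Let $A$ be a L\'evy generator on $G$.
\begin{enumerate}
\item If $G=\MT^d$, then $A$ is universally solvable if and only if $A$ is bounded or \eqref{eq:C} holds.
\item If $G=\MR^d$, then $A$ is universally solvable if and only if $A$ is bounded.
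\end{enumerate}
Whenever $A$ is not universally solvable, there is a regular subordinator with finite mean and jumps of norm at most one for which \eqref{eq:OU} has no weak solution on any interval $[0,T]$, $T>0$.
\end{theorem}

No symmetry or scaling of $(\mu_t)$ is assumed. For $A=-(-\Delta)^{\alpha/2}$ on $\MT^d$, with $0<\alpha\le2$, the criterion reads $d\le\alpha$. The exact boundary lies slightly above linear growth, near $N(\lambda)=\lambda^{1+1/\log\log\lambda}$; see Section~\ref{sec:examples}. Our solutions are defined almost surely at each fixed time, and we do not claim that their paths are c\`adl\`ag in $B$.

\subsection{Stochastic Convolutions in Banach Spaces}
For a Banach-valued Wiener process, analyticity of the semigroup guarantees existence~\cite{DNW}. Theorem~\ref{thm:main} shows that this does not extend to jump noise, even when noise and semigroup are both positive.

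The closest earlier non-existence result that we know is due to Brze\'zniak and Zabczyk \cite[Section~6]{BZ}; see also \cite{BPZ,KMR}. It uses a $C_0$-group on $C(\MT)$ and one-dimensional noise. Such a noise must have infinite variation and so cannot be a subordinator. The recent counterexamples of Veraar and van Winden~\cite{VW} concern path regularity in Hilbert spaces, where existence at fixed times is automatic.

For the heat equation with L\'evy white noise, spatial continuity and unboundedness were studied in \cite{CDH,CK}, where the dimension enters through the exponent $2/d$. The jumps there are Dirac masses, and single jumps produce high peaks. In our setting no jump ever exceeds its initial height, and the sum of the undiffused jumps is continuous. Unboundedness can arise only because the semigroup makes different jumps overlap.

The proof of \cite[Proposition~2.1]{BKK} verifies that $(s,z)\mapsto S_{t-s}z$ is Pettis integrable over the small jumps. It then infers stochastic integrability, referring to~\cite{RvG}. Our examples show that this inference is not valid in general. They rely on a principle from spectral graph theory, that many small eigenvalues yield small almost invariant sets \cite{ABS,LOT}, and on the standard size-biased second moment method.

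\subsection{Consequences for Spatio-Temporal Modeling}
The applications in~\cite{BKK} involve fields indexed by location, by delivery time, or by both. Suppose that one wants a continuous density rather than only a measure. Then diffusion on a periodic planar domain may be combined with any regular subordinator. On a periodic domain with three coordinates, or on the whole plane, every unbounded L\'evy generator requires a further assumption on the noise, such as finite variation in the supremum norm.

\subsection{Layout of the article}
Section~\ref{sec:setting} fixes the solution concept and reduces non-existence to a lower bound for compound Poisson noise. Section~\ref{sec:existence} proves that \eqref{eq:C} is sufficient, and Section~\ref{sec:nonexistence} constructs the counterexamples. Section~\ref{sec:carma} treats CARMA equations of higher order and gives examples.

\section{Linear State-Space Models for Continuous Fields}\label{sec:setting}

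In this section, we collect the facts about subordinators and weak solutions that both halves of the proof use. We write $\|\cdot\|$ for the supremum norm, $\|\cdot\|_r$ for the $L^r$-norm and $|F|$ for the Lebesgue measure of a set $F$. Constants $C$ may change from line to line.

\subsection{Regular Subordinators}
We use exactly the class of noises in \cite[Proposition~2.1]{BKK}.

\begin{definition}\label{def:sub}
A \emph{regular subordinator} is a $B$-valued c\`adl\`ag L\'evy process $L$ with triplet $(\gamma,0,\ell)$ such that $\ell$ is concentrated on $K$, the Pettis integral $I_\ell=\int_{\|z\|\le1}z\,\ell(\mathrm dz)$ exists in $B$, and $\gamma_0=\gamma-I_\ell\in K$.
\end{definition}

With $I=\|I_\ell\|$, we then have
\begin{equation}\label{eq:mean}
\int_{\|z\|\le1}z(x)\,\ell(\mathrm dz)\le I,\qquad x\in G.
\end{equation}
For each $f\in B^*$, the scalar L\'evy--It\^o decomposition gives, almost surely,
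\begin{equation}\label{eq:LI}
\langle f,L_t\rangle=t\langle f,\gamma_0\rangle+\sum_{s\le t}\langle f,\Delta L_s\rangle,\qquad t\ge0,
\end{equation}
with an absolutely convergent series. Evaluating on a countable dense set shows that the paths are $K$-increasing and that $\sum_{s\le t}\Delta L_s(x)\le L_t(x)$ for all $x$.

\subsection{Weak Solutions}
Let $\cA$ generate a $C_0$-semigroup $(\cS_t)$ on $B^p$, and let $\bL$ be an adapted c\`adl\`ag process in $B^p$ with $\bL_0=0$.

\begin{definition}
A \emph{weak solution} of $\mathrm d\bX_t=\cA\bX_t\D t+\mathrm d\bL_t$ is a progressively measurable $B^p$-valued process with locally Bochner integrable paths such that, for all $g\in D(\cA^*)$ and all $t$, almost surely
\begin{equation}\label{eq:weak}
\langle g,\bX_t\rangle=\langle g,\bX_0\rangle+\int_0^t\langle\cA^*g,\bX_s\rangle\D s+\langle g,\bL_t\rangle.
\end{equation}
\end{definition}

An initial value $\mathbf x$ only adds the term $\cS_t\mathbf x$, so we take $\bX_0=0$. The next lemma is standard.

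\begin{lemma}\label{lem:weak}
Let $\bX$ be a weak solution, on $[0,\infty)$ or on $[0,T]$.
\begin{enumerate}
\item For every bounded operator $\mathcal P$, the equation with generator $\cA+\mathcal P$ also has a weak solution.
\item The process $\bX$ is unique up to modification. If $\cS_t(K^p)\subseteq K^p$ for all $t$ and $\bL$ is $K^p$-increasing, then $\bX_t\in K^p$ almost surely for each $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
i) If $\cA+\mathcal P$ generates $(\cS'_t)$, then $\bX_t+\int_0^t\cS'_{t-s}\mathcal P\bX_s\D s$ is a weak solution.

ii) Let $R=(\beta-\cA)^{-1}$ with $\beta$ a large integer, and let $J_t=\int_0^t\bX_s\D s$. Test \eqref{eq:weak} with $R^*f$ for countably many $f$ that separate points. This gives $R\bX_t=\cA RJ_t+R\bL_t$ almost surely for each $t$. By Fubini's theorem, $u=RJ$ almost surely solves $u'=\cA u+R\bL$ almost everywhere. Hence $J_t=\int_0^t\cS_{t-s}\bL_s\D s$ and
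\[
R\bX_t=R\bL_t+\cA R\int_0^t\cS_{t-s}\bL_s\D s,
\]
which proves uniqueness. Now replace $\bL$ on the right by the right-continuous step function that agrees with it at the points $s_i=it/m$. The result is $\sum_{i=1}^mR\cS_{t-s_i}(\bL_{s_i}-\bL_{s_{i-1}})$, which lies in $K^p$. Letting $m\to\infty$ gives $R\bX_t\in K^p$. Finally, $\beta R\bX_t\to\bX_t$ as $\beta\to\infty$.
\end{proof}

Part ii) does not use adaptedness. It reduces non-existence to a quantitative statement.

\begin{lemma}\label{lem:condense}
Suppose that there are $c,C>0$ with the following property. For each $n\ge1$ there is a compound Poisson process $L^n$, with jumps in $K$ of norm at most one, such that $X^n_t=\sum_{s\le t}S_{t-s}\Delta L^n_s$ satisfies
\[
\ME\|L^n_1\|\le C\qquad\text{and}\qquad\MP(\|X^n_t\|\ge4^n)\ge c\quad\text{for all }t\ge1/n.
\]
Take the $L^n$ independent. Then $L=\sum_n2^{-n}L^n$ is a regular subordinator with finite mean and jumps of norm at most one, and \eqref{eq:OU} has no weak solution on any interval $[0,T]$, $T>0$.
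\end{lemma}

\begin{proof}
We have $\ME\sup_{t\le T}\|L_t^n\|=\ME\|L^n_T\|\le C\lceil T\rceil$. So the series converges almost surely, locally uniformly in time, to an integrable c\`adl\`ag L\'evy process. Its L\'evy measure $\ell$ is the sum of those of the $2^{-n}L^n$. Monotone convergence for $f\in K^*$, together with $B^*=K^*-K^*$, shows that $I_\ell=\sum_n2^{-n}\ME L^n_1$. The triplet of $L$ is $(I_\ell,0,\ell)$, so $L$ is regular.

Suppose that $X$ is a weak solution on $[0,T]$. Then $X-2^{-n}X^n$ solves the equation driven by the $K$-increasing process $L-2^{-n}L^n$. Lemma~\ref{lem:weak} gives $X_T\ge2^{-n}X^n_T$. Hence $\MP(\|X_T\|\ge2^n)\ge c$ for all large $n$, which is impossible.
\end{proof}

\begin{remark}
On the torus, this conclusion does not depend on Bochner integrability of the paths. Testing \eqref{eq:weak} with trigonometric polynomials determines all Fourier coefficients of $X_T$. Thus $X_T=\sum_n2^{-n}X^n_T$ in $L^1(\MT^d)$, and the same contradiction follows.
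\end{remark}

\section{Existence under the Chain Condition}\label{sec:existence}

In this section, $G=\MT^d$. We sort the jumps of $L$ by their age $\tau=t-s$. Up to negligible errors, jumps of age about $\e^{-a}$ will contribute a height of order at most $\phi(a)/a$, and the ages that contribute at any one point will form a bounded number of chains.

\subsection{Spectral Estimates}
Every chain satisfies $a_{k+1}\ge2a_k$, and every subsequence of a chain is a chain. We first show that \eqref{eq:C} is automatically uniform.

\begin{lemma}\label{lem:chain}
Assume \eqref{eq:C}. Then $\phi(a)=o(a)$, and the supremum $\omega(a)$ of the weights of chains in $[a,\infty)$ tends to zero as $a\to\infty$.
\end{lemma}

\begin{proof}
If $\phi(a)\ge\varepsilon a$ along a sequence tending to infinity, then a sparse subsequence is a chain of infinite weight. This proves the first claim.

Suppose that $\omega(a)>2\varepsilon$ for all $a$. Given a finite chain, choose $a$ beyond its last term and so large that $\phi(u)<\varepsilon u$ for $u\ge a$. Take a finite chain in $[a,\infty)$ of weight greater than $2\varepsilon$ and delete its first term. What remains has weight greater than $\varepsilon$ and can be appended to the given chain. Iterating contradicts \eqref{eq:C}.
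\end{proof}

Let $\Theta(\tau)=\sum_\xi\e^{-\tau\sigma(\xi)}$, which is non-increasing in $\tau$. If $\Theta(\tau)<\infty$, then $\mu_\tau$ has a continuous density $p_\tau\le\Theta(\tau)$, so that $\|S_\tau f\|\le\Theta(\tau)\|f\|_1$. For $j\ge1$, put
\[
T_j=\big(\e^{-2^{j+1}},\e^{-2^j}\big],\qquad b_j=j+\sup\{\phi(a):2^j\le a\le2^{j+2}\}.
\]

\begin{lemma}\label{lem:trace}
If $\phi(a)=o(a)$, then $\Theta(\tau)\le C\tau^{-2}$ for $\tau\le1$, and
\[
\int_{T_j}\Theta(\tau/2)\D\tau\le C\e^{2b_j},\qquad j\ge1.
\]
\end{lemma}

\begin{proof}
For large $a$ we have $N(\e^a)\le\e^{a+\phi(a)}$. In particular, $N(\lambda)\le C(1+\lambda)^{3/2}$. The first claim follows from $\Theta(\tau)=\int_0^\infty N(u/\tau)\e^{-u}\D u$. For $\tau=\e^{-a}$ with $a$ large, splitting this integral at $u=a$ gives
\[
\Theta(\e^{-a})\le N(a\e^a)+C\e^{a}\le Ca\,\e^{a+\phi(a+\log a)}.
\]
Hence $\Theta(\tau/2)\le C\e^{b_j}/\tau$ on $T_j$. It remains to note that $\int_{T_j}\tau^{-1}\D\tau=2^j\le\e^{b_j}$.
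\end{proof}

We also record an estimate that holds for every L\'evy generator. If $\zeta,\zeta'$ are independent with law $\mu_\tau$, then
\begin{equation}\label{eq:char}
\ME\big|\e^{2\pi\I\xi\cdot(\zeta-\zeta')}-1\big|\le\big(2-2\e^{-2\tau\sigma(\xi)}\big)^{1/2}\le2\sqrt{\tau\sigma(\xi)}.
\end{equation}

\subsection{Tall Jumps of Small Mass}
Fix a regular subordinator $L$, and let $\ell_1$ be the restriction of $\ell$ to $\{\|z\|\le1\}$. From now on in this section, constants may depend on $L$. Tall thin jumps must be rare, since otherwise they would pile up in $L_1$ itself. The next lemma quantifies this.

\begin{lemma}\label{lem:crowd}
There are $C$ and $c\in(0,1]$ such that, for all $m,h\in(0,1]$,
\[
\nu:=\int_{\|z\|_1\le m}|\{z>h\}|\,\ell_1(\mathrm dz)\le Ch^{-1}m^{ch}.
\]
\end{lemma}

\begin{proof}
Choose $H\ge\max\{1,I\}$ with $\MP(\|L_1\|\le H)\ge1/2$, and put $k=\lceil H/h\rceil$. Consider the jumps $z$ during $[0,1]$ with $\|z\|\le1$ and $\|z\|_1\le m$. The number $n(x)$ of those with $z(x)>h$ is Poisson. By \eqref{eq:mean}, its mean $\rho(x)$ is at most $I/h\le k$. Moreover, $\int\rho=\nu$. For $V=|\{x:n(x)\ge k\}|$, Jensen's inequality gives
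\[
\ME V\ge\int\e^{-\rho(x)}\frac{\rho(x)^k}{k!}\D x\ge\Big(\frac{\nu}{\e k}\Big)^k.
\]
If $V>0$, then $\|L_1\|>kh\ge H$. Thus $\MP(V=0)\ge1/2$, and so $(\ME V)^2\le2\operatorname{Var}V$.

The Poincar\'e inequality \cite[Theorem~18.7]{LP} states that a square-integrable functional $F$ of a Poisson process $\Pi$ with intensity $\lambda$ satisfies $\operatorname{Var}F\le\ME\int(F(\Pi+\delta_z)-F(\Pi))^2\lambda(\mathrm dz)$. Adding a jump $z$ changes $V$ by at most $|\{z>h\}|\le m/h$. Therefore $\operatorname{Var}V\le m\nu/h\le mk^2$. Since $2k^2\le4^k$, we obtain $\nu\le2\e k\,m^{1/(2k)}$. As $k\le2H/h$, the claim holds with $c=1/(4H)$.
\end{proof}

\subsection{Construction of the State Process}
Assume \eqref{eq:C}. With $c$ from Lemma~\ref{lem:crowd}, put $h_j=4b_j2^{-j}/c$. By Lemma~\ref{lem:chain}, we have $2^{-j}\le h_j\le1$ for large $j$, and we consider only such indices. Sums over $(\tau,z)$ below run over a Poisson process on $(0,\infty)\times K$ with intensity $\mathrm d\tau\,\ell_1(\mathrm dz)$. By \eqref{eq:mean},
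\begin{equation}\label{eq:old}
\ME\sum_{\varepsilon<\tau\le t}\|S_\tau z\|\le t\,\Theta(\varepsilon)I,\qquad0<\varepsilon<t.
\end{equation}
Hence the sums
\[
W_j=\sum_{\tau\in T_j}S_\tau(z\wedge h_j)
\]
are independent random elements of $K$. The following lemma bounds their heights and their overlaps.

\begin{lemma}\label{lem:blocks}
With $C$ independent of $i$ and $j$, the following hold:
\begin{enumerate}
\item $\ME\big(\|W_j\|-(I+5)h_j\big)^+\le C\e^{-2^j}$;
\item $\ME\|W_iW_j\|\le C\e^{2b_j-2^i}$ for $i\le j-4$.
\end{enumerate}
\end{lemma}

\begin{proof}
i) Let $s=\e^{-2^{j+1}}$ and $\theta=2^j/h_j$. Write $W_j=S_sW'$, where $W'=\sum_{\tau\in T_j}S_{\tau-s}(z\wedge h_j)$ is summed pointwise. By Jensen's inequality,
\[
\e^{\theta\|W_j\|}\le\Theta(s)\int\e^{\theta W'(x)}\D x.
\]
For $0\le w\le h_j$, we have $\e^{\theta w}-1\le w\e^{2^j}/h_j$. The exponential formula for Poisson sums, \eqref{eq:mean} and $|T_j|\le\e^{-2^j}$ now give $\ME\e^{\theta W'(x)}\le\e^{I/h_j}\le\e^{I2^j}$. By Lemma~\ref{lem:trace}, it follows that $\ME\e^{\theta\|W_j\|}\le C\e^{(I+4)2^j}$. Since $u^+\le\e^{\theta u}$ for real $u$, part i) follows.

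ii) Now let $s=\e^{-2^{i+1}}$, and put
\[
M=\sum_{\tau\in T_i}\|z\|_1,\qquad\delta(y)=\sum_\xi\e^{-s\sigma(\xi)}\big|\e^{2\pi\I\xi\cdot y}-1\big|.
\]
The function $\delta$ is subadditive. Since $|\widehat W_i(\xi)|\le M\e^{-s\sigma(\xi)}$, we have
\begin{equation}\label{eq:lip}
W_i(x)\le W_i(x+y)+M\delta(y),\qquad x,y\in\MT^d.
\end{equation}
Fix deterministic $\tau\in T_j$ and $z\in K$. If $\zeta,\zeta'$ are independent with law $\mu_{\tau/2}$, then \eqref{eq:char} and $\sqrt u\,\e^{-u/2}\le1$ yield
\[
\ME\,\delta(\zeta-\zeta')\le\sqrt{2\tau/s}\;\Theta(s/2)\le C\tau^{1/2}s^{-5/2}\le C.
\]
The last step uses $2^j\ge16\cdot2^i$. So there is a point $y_0$ with $\int\delta(y-y_0)p_{\tau/2}(y)\D y\le C$. By subadditivity, for every $y$,
\begin{align*}
\delta(y-2y_0)p_\tau(y)&\le\int\big(\delta(u-y_0)+\delta(y-u-y_0)\big)p_{\tau/2}(u)p_{\tau/2}(y-u)\D u\\
&\le C\,\Theta(\tau/2).
\end{align*}
Insert \eqref{eq:lip}, with $y-2y_0$ in place of $y$, into $\int W_i(x)z(x+y)p_\tau(y)\D y$. This gives
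\[
\|W_i\,S_\tau z\|\le C\,\Theta(\tau/2)\Big(\int W_i(u-2y_0)z(u)\D u+M\|z\|_1\Big).
\]
By \eqref{eq:mean}, both $\ME W_i(u)$ and $\ME M$ are at most $I\e^{-2^i}$. Hence
\[
\ME\|W_i\,S_\tau z\|\le C\,\Theta(\tau/2)\,\e^{-2^i}\|z\|_1.
\]
The Poisson points with $\tau\in T_j$ are independent of $W_i$. We may therefore bound $\ME\|W_iW_j\|$ by the integral of this estimate over $T_j\times K$, and Lemma~\ref{lem:trace} gives ii).
\end{proof}

We can now prove the positive half of Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:exist}
Let $G=\MT^d$ and assume \eqref{eq:C}. For every regular subordinator $L$ and every $t\ge0$, the series in
\begin{equation}\label{eq:voc}
X_t=\int_0^tS_s\gamma_0\D s+\sum_{s\le t}S_{t-s}\Delta L_s
\end{equation}
converges almost surely in $B$, and $X$ is a weak solution of \eqref{eq:OU}.
\end{proposition}

\begin{proof}
The main point is to show that
\begin{equation}\label{eq:young}
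\lim_{n\to\infty}\ME\Big\|\sum_{\tau\le\e^{-2^n}}S_\tau z\Big\|=0,
\end{equation}
where the sum is taken pointwise.

\emph{Step 1: Reduction to the $W_j$.}
Each term in \eqref{eq:young} is bounded by one. The expected number of terms with $\|z\|_1>\tau$ is $\int(\|z\|_1\wedge\e^{-2^n})\,\ell_1(\mathrm dz)$, which tends to zero. For the other terms with $\tau\in T_j$, use $z\le z\wedge h_j+\one_{\{z>h_j\}}$. Lemma~\ref{lem:trace}, and Lemma~\ref{lem:crowd} with $m=\e^{-2^j}$, give
\[
\ME\sum_{\tau\in T_j,\ \|z\|_1\le\tau}\|S_\tau\one_{\{z>h_j\}}\|\le C\e^{2b_j}h_j^{-1}\e^{-4b_j}\le C\e^{-j}.
\]
It therefore suffices to show that $\ME\|\sum_{j\ge n}W_j\|\to0$.

\emph{Step 2: Removing overlaps.}
Call two indices $i<j$ \emph{linked} if $i\le j-4$ and $2^i\ge6b_j$. For such a pair, Lemma~\ref{lem:blocks}~ii) gives
\[
\ME\|W_i\wedge W_j\|\le(\ME\|W_iW_j\|)^{1/2}\le C\e^{-2j}.
\]
For $x\in\MT^d$, let $J(x)$ be the set of $j\ge n$ such that $W_j(x)>W_i(x)$ for every $i\ge n$ linked with $j$, in either order. This set contains no linked pair. Each other $j\ge n$ has a linked partner $i\ge n$ with $W_j(x)=W_i(x)\wedge W_j(x)$. Hence
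\[
\sum_{j\ge n}W_j(x)\le\sum_{j\in J(x)}\|W_j\|+2\sum_{\substack{n\le i<j\\ \text{linked}}}\|W_i\wedge W_j\|.
\]
By Lemma~\ref{lem:blocks}~i),
\begin{equation}\label{eq:supJ}
\ME\Big\|\sum_{j\ge n}W_j\Big\|\le C\sup_J\sum_{j\in J}b_j2^{-j}+o(1),
\end{equation}
where $J$ ranges over the sets of integers $j\ge n$ without linked pairs.

\emph{Step 3: Splitting into chains.}
Fix such a set $J$. The indices with $b_j\le2j$ contribute at most $\sum_{j\ge n}2j2^{-j}=o(1)$, and we remove them. For each remaining $j$, choose $a_j\in[2^j,2^{j+2}]$ with $\phi(a_j)\ge b_j/4$. Then $b_j2^{-j}\le16\,\phi(a_j)/a_j$.

Suppose that $i$ and $k$ precede $j$ in $J$ by eleven and by four places, respectively. Then $i\le k-7$ and $k\le j-4$. Since $k$ and $j$ are not linked, $2^k<6b_j\le24\phi(a_j)$. Thus $a_i\le2^{k-5}\le\phi(a_j)$. So $(a_j)_{j\in J}$ is a union of at most eleven chains in $[2^n,\infty)$. The right-hand side of \eqref{eq:supJ} is therefore at most $C\omega(2^n)+o(1)$, and Lemma~\ref{lem:chain} proves \eqref{eq:young}.

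\emph{Step 4: The weak equation.}
For fixed $t$, the points $(t-s,\Delta L_s)$ with $0<\|\Delta L_s\|\le1$ have the law of our Poisson process on $(0,t)\times K$. There are only finitely many larger jumps. By \eqref{eq:old}, \eqref{eq:young} and positivity, the series \eqref{eq:voc} converges unconditionally in $B$ almost surely. Moreover, the expected norm of its small-jump part is locally bounded in $t$.

Let $X^{(m)}$ be defined by \eqref{eq:voc} using only the jumps of norm greater than $1/m$. Put $X_t=\lim_mX^{(m)}_t$ where this limit exists, and $X_t=0$ elsewhere. Then $X$ is progressively measurable with locally Bochner integrable paths. Each $X^{(m)}$ satisfies \eqref{eq:weak} for the correspondingly truncated noise. Almost surely, $0\le X^{(m)}_s\le X_s$ for almost every $s$. Dominated convergence and \eqref{eq:LI} give \eqref{eq:weak} for $X$.
\end{proof}

\section{Subordinators without a State Process}\label{sec:nonexistence}

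In this section, we construct the processes required by Lemma~\ref{lem:condense}. Their possible jumps have pairwise disjoint supports, which keeps the noise small. The jumps are grouped into generations, and the semigroup brings one jump from each of many generations to a common point.

Unboundedness of $A$ enters only through the following classical fact, whose short proof we include.

\begin{lemma}\label{lem:atom}
If $A$ is unbounded, then $\mu_s(\{0\})=0$ for almost every $s>0$.
\end{lemma}

\begin{proof}
Let $(\zeta_s)$ be the underlying L\'evy process in $G$, and suppose that $u(s)=\mu_s(\{0\})$ is positive on a set of positive measure. By Lebesgue's density theorem and Fubini's theorem, there is an $s$ with $u(s)>0$ such that
\[
\frac1h\int_0^h\one_{\{\zeta_{s+r}=0\}}\D r\to1\quad\text{as }h\downarrow0,\text{ almost surely on }\{\zeta_s=0\}.
\]
Taking expectations on this event gives $h^{-1}\int_0^hu\to1$. The operator $h^{-1}\int_0^hS_r\D r$ is within $2(1-h^{-1}\int_0^hu)$ of the identity, so it is invertible for small $h$. Its range lies in $D(A)$. Hence $D(A)=B$ and $A$ is bounded.
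\end{proof}

\subsection{The Whole Space}
On $\MR^d$ there is room to give every combination of jumps its own meeting point.

\begin{proposition}\label{prop:Rd}
If $G=\MR^d$ and $A$ is unbounded, then the hypothesis of Lemma~\ref{lem:condense} holds.
\end{proposition}

\begin{proof}
Fix $n$ and let $r=8\cdot4^n$. The measures $t^{-1}\int_0^t\mu_s\D s$ do not charge the origin, and they converge weakly to $\delta_0$ as $t\downarrow0$. We can therefore choose inductively, for $k\le r$, times $t_k\le1/n$ and functions $f_k\in C_c(\MR^d\setminus\{0\})$ with disjoint supports such that
\[
0\le f_k\le1,\qquad\frac1{t_k}\int_0^{t_k}S_sf_k(0)\D s\ge\frac12.
\]
Let $M\ge\sum_kt_k^{-2}$ be an integer. For $\mathbf i\in\{1,\dots,M\}^r$, choose points $x_{\mathbf i}$ so far apart that all functions $f_k(\cdot-x_{\mathbf i})$ have disjoint supports. Put
\[
z_{k,i}=\sum_{\mathbf i\,:\,i_k=i}f_k(\cdot-x_{\mathbf i}),\qquad L^n_t=\sum_{k\le r,\ i\le M}P^{k,i}_tz_{k,i},
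\]
where the $P^{k,i}$ are independent Poisson processes of rate $1/(Mt_k)$. The $z_{k,i}$ have disjoint supports, so
\[
\ME\|L^n_1\|\le1+\sum_{k,i}\ME\big[P^{k,i}_1(P^{k,i}_1-1)\big]\le2.
\]

Let $t\ge1/n$. With probability $1-\e^{-1}$, generation $k$ has a jump of age at most $t_k$. In that case pick one at random, with age $\tau_k$ and label $i_k$, and put $V_k=S_{\tau_k}f_k(0)$. Otherwise put $V_k=0$ and $i_k=1$. Then $X^n_t(x_{\mathbf i})\ge\sum_kV_k$. Since $0\le V_k\le1$ and $\ME V_k\ge1/4$, this sum is at least $r/8=4^n$ with probability at least $1/8$.
\end{proof}

\subsection{Random Almost Invariant Sets}
On the torus, the available room is measured by $N$. We build the supports of the jumps from random Bohr sets. For $a\ge1$, put
\[
m=\Big\lceil\frac{a+\phi(a)/2}{\log2}\Big\rceil,\qquad v=2^{-m},\qquad t(a)=a^{-3}\e^{-a}.
\]
For large $a$, we have $a\le m\le2a$ and $\e^{-2a}\le\frac12\e^{-a-\phi(a)/2}\le v\le\e^{-a-\phi(a)/2}$.

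\begin{lemma}\label{lem:bohr}
Let $a$ be sufficiently large and $\phi(a)\ge\sqrt a$. There are a jointly measurable random set $\Gamma\subseteq\MT^d$ and a function $\kappa\colon\MT^d\to[0,1]$ with
\[
\MP(x\in\Gamma)=v,\qquad\MP(x+y\in\Gamma\mid x\in\Gamma)=\kappa(y)
\]
for all $x,y$, such that:
\begin{enumerate}
\item $\ME\kappa(\zeta-\zeta')\ge7/8$ if $\zeta,\zeta'$ are independent with law $\mu_\tau$ and $\tau\le2t(a)$;
\item $\kappa\le v\e^{2/a}$ outside a set $D$ with $|D|\le v\e^{-\phi(a)/3}$;
\item $\kappa(y)\le\big(\frac34+\frac14\prod_{r=1}^d|\cos\pi y_r|\big)^a$ for all $y$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose a finite set $\Lambda\subseteq\{\sigma\le\e^a\}$ with at least $\e^{a+\phi(a)}$ elements. For large $a$, we also have $\sigma\le\e^a$ on $\{0,1\}^d$. Let $\xi'$, $\xi''$ and $\vartheta$ be independent and uniform on $\Lambda$, $\{0,1\}^d$ and $\MT$, respectively, and put $\xi=\xi'+\xi''$. Define $\Gamma$ as the intersection of $m$ independent copies of
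\[
\{x:\xi\cdot x+\vartheta\in[0,\tfrac12)\bmod1\}.
\]
Write $|u|_\MT$ for the distance from $u$ to $\MZ$. Then $\MP(x\in\Gamma)=v$ and
\[
\kappa(y)=\big(1-2\,\ME|\xi\cdot y|_\MT\big)^m=v\big(1+\rho(y)\big)^m,\qquad\rho(y):=1-4\,\ME|\xi\cdot y|_\MT.
\]

i) We have $4|u|_\MT\le|\e^{2\pi\I u}-1|$. Applying \eqref{eq:char} to $\xi'$ and to $\xi''$ gives $\ME|\xi\cdot(\zeta-\zeta')|_\MT\le\sqrt{\tau\e^a}$. By Bernoulli's inequality,
\[
1-\ME\kappa(\zeta-\zeta')\le2m\sqrt{\tau\e^a}\le6a^{-1/2}.
\]

ii) Let $\chi(y)=\ME\e^{2\pi\I\xi\cdot y}$. The Fourier series of the triangle wave gives
\begin{equation}\label{eq:triangle}
\rho(y)=\sum_{l\ge1\text{ odd}}c_l\operatorname{Re}\chi(ly),\qquad c_l=\frac{8}{\pi^2l^2},\qquad\sum_{l\ge1\text{ odd}}c_l=1.
\end{equation}
Every atom of $\xi$ has mass at most $1/\#\Lambda$. By Parseval's identity, each function $\chi(l\,\cdot)$ has squared $L^2$-norm at most $1/\#\Lambda$, and hence so does $\rho$. For $D=\{\rho>a^{-2}\}$ and large $a$, we get
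\[
|D|\le a^4\e^{-a-\phi(a)}\le2a^4v\,\e^{-\phi(a)/2}\le v\,\e^{-\phi(a)/3}.
\]
Outside $D$, we have $(1+\rho)^m\le\e^{2/a}$.

iii) Since $c_1\ge1/2$, formula \eqref{eq:triangle} gives $\rho\le(1+|\chi|)/2$. The summand $\xi''$ ensures that $|\chi(y)|\le\prod_r|\cos\pi y_r|$. Finally, $m\ge a$.
\end{proof}

\subsection{The Torus}
We now stack these sets along a chain of infinite weight.

\begin{proposition}\label{prop:torus}
If $G=\MT^d$, $A$ is unbounded and \eqref{eq:C} fails, then the hypothesis of Lemma~\ref{lem:condense} holds.
\end{proposition}

\begin{proof}
\emph{Step 1: Choice of scales.}
Given numbers $a_k$, let $v_k$, $\kappa_k$ and $D_k$ be the objects of Lemma~\ref{lem:bohr}, and put $t_k=t(a_k)$ and $h_k=\phi(a_k)/a_k$. Independently for each $k$, let $\tau_k$ be uniform on $[t_k,2t_k]$, and let $\zeta_k,\zeta_k'$ be conditionally independent with law $\mu_{\tau_k}$. We claim that there is a sequence $(a_k)_{k\ge1}$, with $a_1$ as large as we wish and $a_0:=0$, such that
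\begin{gather}
\phi(a_k)\ge\max\{\sqrt{a_k},\,32a_{k-1}\},\qquad\sum_kh_k=\infty,\label{eq:scales}\\
\ME\kappa_j(\zeta_k-\zeta_j')\le2^{-j-3}\qquad\text{for }k<j.\label{eq:cross}
\end{gather}

Suppose first that $\phi(a)=o(a)$, and take a chain of infinite weight. Its terms with $\phi(a)<\sqrt a$ have finite total weight, and we remove them. One of the six subsequences formed by every sixth term still has infinite weight, and each of its tails satisfies \eqref{eq:scales}. For a sufficiently late tail, Lemma~\ref{lem:trace} shows that $\zeta_k$ has a density bounded by $\e^{3a_k}$. Lemma~\ref{lem:bohr}~ii) gives $\int\kappa_j\le3\e^{-a_j}$. The left-hand side of \eqref{eq:cross} is then at most $3\e^{3a_k-a_j}\le\e^{-a_j/2}$, as required.

Otherwise, there is an $\varepsilon>0$ such that $\{a:\phi(a)\ge\varepsilon a\}$ is unbounded. We choose the $a_j$ inductively from this set. For $k<j$, Lemma~\ref{lem:atom} gives $\zeta_k\ne0$ almost surely. Also, $\zeta'_j\to0$ in probability as $a_j\to\infty$. By Lemma~\ref{lem:bohr}~iii), the left-hand side of \eqref{eq:cross} tends to zero, so every sufficiently large $a_j$ will do. This proves the claim.

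Note that \eqref{eq:scales} implies $a_k\ge64a_{k-1}$. Put
\[
M_k=\Big\lfloor\frac1{a_kv_k}\Big\rfloor,\qquad\varepsilon_k=\frac{a_k}{M_kt_k}\le2a_k^5\,\e^{-\phi(a_k)/2}.
\]
We take $a_1$ so large that
\begin{equation}\label{eq:small}
\varepsilon_k\le\e^{-\phi(a_k)/3},\qquad\sum_k\frac1{a_k}\le\frac18,\qquad\sum_k\e^{-\phi(a_k)/5}\le\frac12.
\end{equation}
Fix $n$. From now on, $j$ and $k$ range over a finite interval of integers, chosen so that $2t_k\le1/n$ throughout and $w:=\sum_kh_k\ge4^{n+1}$.

\emph{Step 2: Disjoint supports.}
For $i\le M_k$, let $\Gamma_{k,i}$ be a copy of the set from Lemma~\ref{lem:bohr} at scale $a_k$. Let $i_k$ be uniform on $\{1,\dots,M_k\}$. All these objects are independent of one another and of the variables from Step~1. The sets
\[
F_{k,i}=\Gamma_{k,i}\setminus\bigcup\big\{\Gamma_{j,l}:j\ge k,\ (j,l)\ne(k,i)\big\}
\]
are pairwise disjoint. Put $U=\sum_kh_kS_{\tau_k}\one_{F_{k,i_k}}$, so that $0\le U\le w$. We shall prove that its essential supremum satisfies
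\begin{equation}\label{eq:stack}
\MP(\|U\|_\infty>w/4)\ge1/32.
\end{equation}

\emph{Step 3: The second moment argument.}
Define
\[
g(x)=\prod_kv_k^{-1}\one_{\Gamma_{k,i_k}}(x+\zeta_k'),\qquad Z=\int g(x)\D x.
\]
Then $\ME Z^2=\int\prod_k(\kappa_k(y)/v_k)\D y$. Split the torus according to the largest $k$ with $y\in D_k$, if there is one. By \eqref{eq:scales}, we have $\prod_{j<k}v_j^{-1}\le\e^{4a_{k-1}}\le\e^{\phi(a_k)/8}$. Lemma~\ref{lem:bohr}~ii) and \eqref{eq:small} therefore give
\[
\ME Z^2\le\e^{\sum_j2/a_j}\Big(1+\sum_k|D_k|\prod_{j\le k}v_j^{-1}\Big)\le\e^{1/4}\Big(1+\sum_k\e^{-\phi(a_k)/5}\Big)\le2.
\]

Next, fix $x$ and let $\MP^x$ be the probability measure with density $g(x)$. Under $\MP^x$, the variables $(\tau_k,i_k,\zeta_k,\zeta'_k)_k$ keep their joint law. Given them, the random sets remain independent. Each $\Gamma_{k,i_k}$ is conditioned to contain $x+\zeta_k'$, and the other sets keep their laws.

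The point $x+\zeta_k$ can miss $F_{k,i_k}$ in three ways. It may lie outside $\Gamma_{k,i_k}$, in an unconditioned set, or in a conditioned set of a later generation. By Lemma~\ref{lem:bohr}~i), \eqref{eq:small} and \eqref{eq:cross},
\[
\MP^x(x+\zeta_k\notin F_{k,i_k})\le\frac18+\sum_{j\ge k}M_jv_j+\sum_{j>k}\ME\kappa_j(\zeta_k-\zeta'_j)\le\frac12.
\]
Thus $\ME[g(x)U(x)]=\sum_kh_k\MP^x(x+\zeta_k\in F_{k,i_k})\ge w/2$. Integrate over $x$, and use $\ME Z=1$ and the Cauchy--Schwarz inequality:
\[
\frac w2\le\ME\big[Z\|U\|_\infty\big]\le\frac w4+w\sqrt{2\,\MP(\|U\|_\infty>w/4)}.
\]
This proves \eqref{eq:stack}.

\emph{Step 4: Continuous jumps.}
Fix a realization of the sets for which \eqref{eq:stack} holds with only $(\tau_k,i_k)_k$ random. By inner regularity and Urysohn's lemma, we can approximate the indicators $\one_{F_{k,i}}$ in $L^1$ by continuous functions $0\le f_{k,i}\le1$ with pairwise disjoint supports. The operators $S_\tau$ are contractions on $L^1$, and the essential supremum is lower semicontinuous under $L^1$-convergence. By Fatou's lemma, some such approximation satisfies
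\begin{equation}\label{eq:stack2}
\MP\Big(\Big\|\sum_kh_kS_{\tau_k}f_{k,i_k}\Big\|>\frac w4\Big)\ge\frac1{33}.
\end{equation}

\emph{Step 5: The noise.}
Let $L^n_t=\sum_{k,i}P^{k,i}_th_kf_{k,i}$, where the $P^{k,i}$ are independent Poisson processes of rate $\varepsilon_k$. The supports are disjoint, so $\|L_1^n\|\le\max_{k,i}h_kP^{k,i}_1$. For $u\ge12$,
\[
\MP(\|L^n_1\|\ge u)\le\sum_kM_k\varepsilon_k^{u/h_k}\le\sum_k\e^{2a_k-ua_k/3}\le\sum_k\e^{-ua_k/6}.
\]
Hence $\ME\|L^n_1\|\le12+\sum_k6/a_k\le13$.

Let $t\ge1/n$. The number of Poisson points of generation $k$ with age in $[t_k,2t_k]$ has mean $M_k\varepsilon_kt_k=a_k$. So every generation has such a point with probability at least $1-\sum_k\e^{-a_k}\ge1/2$. On this event, pick one at random from each generation. Their ages and labels have the law of $(\tau_k,i_k)_k$. All other jumps contribute non-negative functions, so \eqref{eq:stack2} gives $\MP(\|X^n_t\|\ge4^n)\ge1/66$.
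\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $A=0$, the process $X=L$ is a weak solution. By Lemma~\ref{lem:weak}~i), every bounded $A$ is universally solvable. Proposition~\ref{prop:exist} covers condition \eqref{eq:C} on the torus. In all remaining cases, Proposition~\ref{prop:Rd} or Proposition~\ref{prop:torus} applies, and Lemma~\ref{lem:condense} provides the subordinator.
\end{proof}

\section{CARMA Processes and Examples}\label{sec:carma}

In this section, we pass to equations of higher order and evaluate the criterion for specific generators.

\subsection{CARMA State Equations of Arbitrary Order}
In \cite{BKK}, a CARMA$(p,q)$ process is a linear output of a state process with a companion transition operator. With the identity $\mathbb I$ as input coefficient, the state equation is
\begin{equation}\label{eq:carma}
\mathrm d\bX_t=\cA_p\bX_t\D t+(0,\dots,0,\mathrm dL_t)^\intercal,\qquad
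\cA_p=\begin{bmatrix}0&\mathbb I&&\\&\ddots&\ddots&\\&&0&\mathbb I\\A_p&\cdots&A_2&A_1\end{bmatrix}.
\end{equation}
The next proposition shows that raising the order does not change the criterion.

\begin{proposition}
Let $A$ be a L\'evy generator on $G$, let $A_1=A-c\,\mathbb I$ with $c\in\MR$, and let $A_2,\dots,A_p$ be bounded operators on $B$. Then \eqref{eq:carma} has a weak solution for every regular subordinator if and only if $A$ satisfies the criterion of Theorem~\ref{thm:main}. A solution is unique up to modification. If $A_2,\dots,A_p$ preserve $K$ and $\bX_0\in K^p$, then $\bX_t\in K^p$ almost surely for each $t$.
\end{proposition}

\begin{proof}
The operator $\cA_p$ is a bounded perturbation of $\operatorname{diag}(0,\dots,0,A)$, for which the equation reduces to \eqref{eq:OU}. Apply Lemma~\ref{lem:weak}~i) in both directions. If $A_2,\dots,A_p$ preserve $K$, then $\cA_p$ is a positive bounded perturbation of $\operatorname{diag}(0,\dots,0,A_1)$ and so generates a positive semigroup. The remaining claims follow from Lemma~\ref{lem:weak}~ii).
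\end{proof}

\subsection{Examples of Transition Operators}\label{sec:examples}

\subsubsection{Diffusion and fractional diffusion}
Let $A=-(-\Delta)^{\alpha/2}$ on $\MT^d$, with $0<\alpha\le2$. Then $N(\lambda)\asymp\lambda^{d/\alpha}$. If $d\le\alpha$, then $\phi$ is bounded and there is no infinite chain. If $d>\alpha$, then $\phi(a)/a$ has a positive limit, and \eqref{eq:C} fails by Lemma~\ref{lem:chain}. So $A$ is universally solvable exactly when $d\le\alpha$.

\subsubsection{Transport}
For the shift generator $A=\partial_x$ on $\MT$, we have $\sigma=0$ and $N=\infty$. Hence $A$ is not universally solvable.

\subsubsection{Three or more dimensions}
By the L\'evy--Khintchine formula, every L\'evy generator on $\MT^d$ satisfies $\sigma(\xi)\le C(1+|\xi|^2)$. Thus $N(\lambda)\ge c\lambda^{d/2}$ for some $c>0$ and all large $\lambda$. For $d\ge3$, condition \eqref{eq:C} therefore always fails, and only bounded generators are universally solvable. Up to a multiple of the identity, these are convolutions with finite positive measures, which is the type of operator used in the examples of \cite[Sections~3.3.1 and~3.4.4]{BKK}.

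\subsubsection{Generators at the boundary}
For $\beta\in\MR$ and large $a$ and $r$, let
\[
\eta(a)=\frac1{\log a\,(\log\log a)^\beta},\qquad\Psi(r)=r^{1-\eta(\log r)}.
\]
Let $A$ generate the symmetric pure-jump process on $\MT$ whose L\'evy density is $\Psi(1/|y|)/|y|$ near the origin and zero elsewhere. Since $\Psi$ is regularly varying of index one, $\sigma(\xi)\asymp\Psi(|\xi|)$ for large $|\xi|$. It follows that $\phi(a)\sim a\eta(a)$.

With $u_k=\log a_k$, the chain relation becomes $u_{k+1}-u_k\ge(1+o(1))\log u_{k+1}$. For large $n$, a chain thus has $O(2^n/n)$ terms with $u_k\in[2^n,2^{n+1})$, each of weight $O(2^{-n}n^{-\beta})$. So \eqref{eq:C} holds if $\beta>0$. On the other hand, $u_k=2k\log k$ defines a chain for large $k$. Its weight is comparable to $\sum_kk^{-1}(\log k)^{-1-\beta}$, which is infinite if $\beta\le0$.

Hence $A$ is universally solvable if and only if $\beta>0$, although $N(\lambda)=\lambda^{1+o(1)}$ for every $\beta$. No condition on the growth exponent of $N$ alone can therefore replace \eqref{eq:C}.

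\end{document}
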